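\documentclass{report}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[chapter]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Conditional Curse of Dimensionality for All Polynomial-Time Indexes on Uniformly Random Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\chapter*{Abstract}
We study exact nearest neighbour search when the $n$ datapoints and the query are independent and uniform in the Hamming cube or the Euclidean sphere of dimension $d$. For such data, lower bounds superpolynomial in $d$ are known for particular kinds of index, such as pivot tables and metric trees.

We give a conditional lower bound for \emph{every} index that can be built in polynomial time. We assume the bipartite planted clique conjecture (for polynomial-size circuits, with vanishing advantage) and the Orthogonal Vectors conjecture in dimension $(\ln n)^\alpha$ for some $\alpha<2$. Then there is a function $d_*(n)=n^{o(1)}$ such that, for $0<\varepsilon\leqslant 1/4$ and $d_*(n)\leqslant d\leqslant n^{\varepsilon/4}$, no such index finds the nearest neighbour in time $n^{1/2-\varepsilon}$ with probability bounded away from zero. In particular none of them has query time polynomial in $d$.

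The proof is a worst-case to average-case reduction, which needs only the first conjecture. It hides an arbitrary set of $n^{1/2-\varepsilon}$ binary strings of length $(\ln n)^\alpha$ in datasets that look uniform even to an observer who also sees the query.

\chapter*{Introduction}

An engineer who wants to try out a new search index, and has no data at hand, will often fill the database with random vectors and ask for the nearest neighbour of one more random vector. In high dimension the outcome is disappointing. Should she blame her index, or the problem?

Volnyansky \cite{vol} studied this experiment for pivot-based indexes and showed that they degenerate into a scan of the database. Pestov \cite{pes13} proved a polynomial lower bound for metric trees. Both arguments examine the way in which the index uses the triangle inequality. They leave the engineer free to hope for a hash table, a proximity graph or an algebraic device that works on some other principle.

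Complexity theory offers conditional lower bounds that cover all of these at once \cite{aw}. Its datasets, however, are built by an adversary out of instances of another hard problem, and they look nothing like random samples. Random data could well be easier: in logarithmic dimension, Alman, Andoni and Zhang \cite{aaz} found algorithms for it that beat the worst-case ones then known.

This work joins the two kinds of result. Assume the bipartite planted clique conjecture for polynomial-size circuits. We show that a fast index for uniform data, of sufficiently large subpolynomial dimension, can be turned into a fast index for \emph{arbitrary} data of dimension $(\ln n)^\alpha$, $\alpha<2$. If the Orthogonal Vectors conjecture also holds in such a dimension, it follows that no index built in polynomial time answers uniform queries on such uniform data in time $n^{1/2-\varepsilon}$. The index may be randomized, and it may be wrong on 99\% of the queries.

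In Chapter 1 we fix the model and state the worst-case conjecture.

In Chapter 2 we state the planted clique conjecture and use it to load almost $\sqrt n$ vectors of our choice into a Gaussian sample. The difficulty is that a query has to point into the secret subspace where the load is kept. We show that a single query does not give the load away. A static index keeps no record of earlier queries, so this is enough.

In Chapter 3 we deal with the radius of queries. An index is only promised to work when the nearest neighbour lies at its usual distance, and we show how to make it find a point that is unusually close.

In Chapter 4 we encode an arbitrary dataset as a load, prove the main result, and compare it with earlier work.

\chapter{Indexing of random datasets for similarity search}

\section{The search problem}
The space $\Omega_d$ is either the unit sphere of $\R^d$ or the Hamming cube, which we place inside that sphere as $\{-1/\sqrt d,1/\sqrt d\}^d$. It carries the uniform probability measure. A dataset is a list $x_1,\ldots,x_n$ of points of $\Omega_d$, and always $d\leqslant n$. In both spaces a nearest neighbour of a query $q$ is a datapoint that maximizes $\ip{x_i}{q}$.

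Let $\Gamma$ be the orthogonal group in the case of the sphere, and the group of signed permutations of coordinates in the case of the cube. It acts transitively on the pairs of points of $\Omega_d$ with a given inner product. Let $\pr:\R^d\to\Omega_d$ send $y$ to $y/\|y\|$ for the sphere, and to its vector of signs divided by $\sqrt d$ for the cube. This map is defined almost everywhere, commutes with $\Gamma$, and sends a standard Gaussian vector to a uniform point.

\section{Indexing for search}
The cost model of \cite{vol} counts distance computations only. For general indexes that model is too generous: $d+1$ distances determine a point of the cube, after which the answer would be free. We count all the operations of a word RAM.

\begin{definition}
An \emph{indexing scheme} is a pair of randomized algorithms. The first reads a dataset and, in time $n^{O(1)}$, writes a data structure called the index. The second, the \emph{search}, receives a query and read-only random access to the index, and outputs a position in $\{1,\ldots,n\}$.

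The \emph{accuracy at time $T$} of the scheme, for given $n$ and $d$, is the probability that the search halts within $T$ steps and outputs the position of a nearest neighbour. The probability is over independent uniform $x_1,\ldots,x_n,q\in\Omega_d$ and the coins of both algorithms.
\end{definition}

Nothing is assumed about the behaviour of a scheme on other inputs. We always cut the search off after $T$ steps.

On the sphere, a scheme reads coordinates rounded to $(\ln n)^{O(1)}$ binary digits. Our reductions use Gaussian samples and Gram--Schmidt orthonormalization. As is customary, we describe them in exact arithmetic and run them with a larger polylogarithmic number of digits. The random quantities that get compared or rounded have densities bounded by $n^{O(1)}$, and the Gaussian matrices that get orthonormalized have condition number $n^{O(1)}$ with probability $1-o(1)$. Finite precision therefore changes the probabilities in Chapters 2 and 3 by $o(1)$.

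\section{The curse of dimensionality}
The curse of dimensionality conjecture \cite{ind,vol} says that for superlogarithmic but subpolynomial $d$, polynomial storage and query time $d^{O(1)}$ cannot be had together. It is a statement about the worst dataset. The usual evidence for it comes from the following assumption.

\begin{conjecture}[Orthogonal Vectors]\label{c:ov}
There is $\alpha\in(1,2)$ with the following property. For no $\delta>0$ can a randomized algorithm decide, in time $O(M^{2-\delta})$ and with error at most $1/3$, whether two lists of $M$ vectors from $\{0,1\}^{\lceil(\ln M)^\alpha\rceil}$ contain vectors $a$ and $b$, one from each list, with $\ip ab=0$.
\end{conjecture}

The standard form of the conjecture asserts this hardness already in dimension $c(\delta)\ln M$ (see \cite{aaz}), and implies ours by padding with zeros. It has traditionally been derived from the Strong Exponential Time Hypothesis. We make no use of that hypothesis, since a refutation of the Exponential Time Hypothesis has been announced \cite{eth}. Conjecture \ref{c:ov} enters only in the last proof of this work.

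\chapter{Planted cliques and hidden datasets}

Two sequences of distributions, indexed by $n$, are \emph{indistinguishable} if, for every family of randomized circuits of size $n^{O(1)}$, the two acceptance probabilities differ by $o(1)$. The absolute difference is called the advantage. Real inputs are read to $(\ln n)^{O(1)}$ digits.

To \emph{plant a $k\times\ell$ clique} in a matrix of independent uniform signs is to choose $k$ rows and $\ell$ columns uniformly at random and set all the entries in their intersection to $+1$.

\begin{conjecture}[Bipartite planted clique]\label{c:pc}
Fix $\delta\in(0,1]$ and $\varepsilon>0$. Let $D=\lceil n^\delta\rceil$, $k\leqslant n^{1/2-\varepsilon}$ and $\ell\leqslant D^{1/2-\varepsilon}$. Then a uniform $n\times D$ sign matrix is indistinguishable from one with a planted $k\times\ell$ clique.
\end{conjecture}

This is the bipartite case of Conjecture 2.3 of Brennan and Bresler \cite{bb}, who support it with lower bounds for low-degree polynomials and statistical query algorithms. They go up to $k=o(\sqrt n)$ and $\ell=o(\sqrt D)$, which is more than we need. On the other hand they speak of algorithms that solve the problem, whereas we assume the form with circuits and vanishing advantage.

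\section{Subpolynomial dimension}
The conjecture concerns matrices of polynomial width. A diagonal argument brings the width below every power of $n$.

\begin{lemma}\label{l:D}
Assume Conjecture \ref{c:pc} and put $n_0=\lfloor n/4\rfloor$. There is an integer function $D=D(n)=n^{o(1)}$, with $D\geqslant n_0^{1/\ln\ln n}$, such that the following holds. For every $\varepsilon>0$, $k\leqslant n^{1/2-\varepsilon}$ and $\ell\leqslant D^{1/4}$, a uniform $n_0\times D$ sign matrix is indistinguishable from one with a planted $k\times\ell$ clique.
\end{lemma}
\begin{proof}
For an integer $j\geqslant4$ let $D_j=\lceil n_0^{1/j}\rceil$. Let $a_j(n)$ be the largest advantage of a circuit of size $n^j$ on $n_0\times D_j$ matrices, over all $k\leqslant n_0^{1/2-1/j}$ and $\ell\leqslant D_j^{1/4}$. By the conjecture $a_j(n)\to0$ for each fixed $j$. Let $j(n)$ be the largest $j\leqslant\ln\ln n$ with $a_j(n)\leqslant1/j$. It is defined for all large $n$ and tends to infinity. Take $D=D_{j(n)}$.
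\end{proof}

We fix this $D$ once and for all, and set
\[d_*(n)=D(n)^2=n^{o(1)}.\]
Any quantity whose logarithm is $o(\ln n/\ln\ln n)$ is $D^{o(1)}$. This includes every power of $\ln n$.

\section{Loading a Gaussian sample}
Suppose we are given a unit vector $w\in\R^m$, a vector $\theta^*\in\R^m$, an integer $k\geqslant0$, and the uniform distribution $\nu$ on a list of at most $n$ vectors of $\R^m$. Let $g_1,\ldots,g_n$ be independent standard Gaussian vectors in $\R^d$. We compare two distributions of a tuple $(y_1,\ldots,y_n,z)$.

\begin{definition}
In the \emph{loaded} distribution, $S:\R^m\to\R^d$ is a uniformly random linear isometric embedding and $K$ is a uniformly random $k$-subset of $\{2,\ldots,n\}$. We put $\theta_1=\theta^*$, draw $\theta_i$ independently from $\nu$ for $i\in K$, and put $\theta_i=0$ for the other $i$. Then
\[y_i=g_i+S\theta_i,\qquad z=Sw.\]
In the \emph{plain} distribution, $z$ is a uniformly random unit vector and
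\[y_1=g_1+(\ln n)z,\qquad y_i=g_i\quad(i\geqslant2).\]
\end{definition}

The loaded vectors $y_i$ can be generated without knowing $w$. This is what will let us build an index before the query is known.

\begin{theorem}\label{t:hide}
Assume Conjecture \ref{c:pc}. Fix $\varepsilon>0$. Let $d_*(n)\leqslant d\leqslant n$ and $k\leqslant n^{1/2-\varepsilon}$, and let $m\geqslant2$ and $B\geqslant1$ both be $D^{o(1)}$. Suppose that $\theta^*$ and all the vectors in the support of $\nu$ have norm at most $B$, and that
\[\ip{\theta^*}{w}=\ln n,\qquad |\ip{\theta}{w}|\leqslant\frac1{\ln n}\quad\text{for all }\theta\text{ in the support of }\nu.\]
Then the loaded and the plain distributions are indistinguishable.
\end{theorem}

\begin{proof}
Put $\kappa=1/\ln n$ and $\ell=\lceil mB^2/\kappa^2\rceil$. Then $\ell=D^{o(1)}$, so Lemma \ref{l:D} applies. We describe a randomized map, computable by circuits of polynomial size that have $w$, $\theta^*$ and $\nu$ built in. It sends a uniform $n_0\times D$ sign matrix to the plain distribution. It sends a matrix with a planted $k\times\ell$ clique to within $o(1)$ in total variation of the loaded distribution. We call these the null case and the planted case.

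\medskip\noindent\emph{Step 1: revealing one row and one column of the clique.}
We build a sign array with rows $1,\ldots,n$ and columns $0,1,\ldots,4D$, in which the corner entry $(1,0)$ is left blank. Fill column $0$ and row $1$ with uniform signs. With probability $1-o(1)$ column $0$ contains at least $n_0$ plus signs and row $1$ contains at least $D$. If so, assign the rows of the given matrix, by a uniformly random injection, to rows that have a plus in column $0$. In the same way assign its columns to columns that have a plus in row $1$, and copy the matrix into these positions. In either event fill all the remaining entries with fresh uniform signs.

In the null case the array is exactly uniform. We claim that in the planted case it is within $o(1)$ of the following target. Choose a uniform $k$-set $K\subset\{2,\ldots,n\}$ and a uniform $\ell$-set $L\subset\{1,\ldots,4D\}$. Put plus signs on $(K\cup\{1\})\times(L\cup\{0\})$ and uniform signs elsewhere.

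Given column $0$, row $1$, $K$ and $L$, the other entries have the same law in our array as in the target. So it is enough to compare the laws of the pair (column $0$, $K$), and then those of the pair (row $1$, $L$). In both laws of the first pair, given the number of plus signs, their positions are uniform and $K$ is a uniform subset of these positions. Apart from the exceptional event above, that number is distributed as $\mathrm{Bin}(n-1,1/2)$ in our array and as $k+\mathrm{Bin}(n-1-k,1/2)$ in the target. Shifting $\mathrm{Bin}(n-1-k,1/2)$ by one moves it by $O(1/\sqrt n)$ in total variation, so these laws are $O(k/\sqrt n)$ apart. The second pair contributes $O(\ell/\sqrt D)$ in the same way. Both terms tend to zero.

\medskip\noindent\emph{Step 2: from signs to Gaussians.}
We use the device of Ma and Wu \cite{mw}. Let $P_+$ be $N(\kappa,1)$ conditioned to be at most $(\ln n)/3$. It is within $\exp(-\Omega(\ln^2n))$ of $N(\kappa,1)$, and its density with respect to $N(0,1)$ is at most $\mathrm e^{1/3}+o(1)<2$. Hence $P_-=2N(0,1)-P_+$ is a probability measure. Both can be generated by rejection sampling. Replace each sign $\pm1$ by an independent sample from $P_\pm$.

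A uniform sign becomes exactly $N(0,1)$. Call the new column $0$ the vector $\eta=(\eta_2,\ldots,\eta_n)$, and call the other columns the $n\times4D$ matrix $Y$. In the null case all their entries are independent standard Gaussians. In the planted case, at a total cost of $o(1)$, we may suppose that given $K$ and $L$ they are independent Gaussians of variance one with the following means. The mean of $\eta_i$ is $\kappa$ for $i\in K$. The mean of row $i$ of $Y$ is $\kappa\sqrt\ell\,s$ for $i\in K\cup\{1\}$, where $s=\mathbf 1_L/\sqrt\ell$ is a unit vector. All other means are zero.

\medskip\noindent\emph{Step 3: from one secret direction to $m-1$.}
This step is Gaussian cloning \cite{bbh}. Draw independent standard Gaussian matrices $Z_1,\ldots,Z_{m-1}$ of the same shape as $Y$, let $\bar Z$ be their average, and put
\[Y_b=\frac{Y}{\sqrt{m-1}}+Z_b-\bar Z,\qquad b=1,\ldots,m-1.\]
Given $K$ and $L$, corresponding entries of $Y_b$ and $Y_{b'}$ have covariance $\frac1{m-1}+(\delta_{bb'}-\frac1{m-1})=\delta_{bb'}$. So all entries are again independent and of variance one. In the planted case the rows in $K\cup\{1\}$ of each $Y_b$ have mean $\lambda s$, where $\lambda=\kappa\sqrt{\ell/(m-1)}\geqslant B$.

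\medskip\noindent\emph{Step 4: writing the load.}
To \emph{damp} a Gaussian vector $\xi$ by a factor $c\in[-1,1]$ is to replace it with $c\xi+\sqrt{1-c^2}\,\xi'$, where $\xi'$ is a fresh standard Gaussian vector. This multiplies the mean by $c$ and preserves the identity covariance.

Complete $w$ to an orthonormal basis $w,w_1,\ldots,w_{m-1}$ of $\R^m$. Put $\theta'_1=\theta^*$, and draw $\theta'_i$ independently from $\nu$ for \emph{every} $i\geqslant2$, since we do not know $K$. Damp row $i$ of $Y_b$ by $\ip{\theta'_i}{w_b}/\lambda$. For $i\geqslant2$ damp $\eta_i$ by $\ip{\theta'_i}{w}/\kappa$. Our hypotheses put all these factors in $[-1,1]$. Fill the blank corner with a fresh sample $\eta_1$ from $N(\ln n,1)$.

Set $\eta,Y_1,\ldots,Y_{m-1}$ side by side. They occupy $1+4D(m-1)$ columns, which is at most $d$ for large $n$. Append standard Gaussian columns to obtain an $n\times d$ matrix with rows $r_1,\ldots,r_n$. Let $e\in\R^d$ be the coordinate vector of the column $\eta$, and let $s_b\in\R^d$ be a copy of $s$ in the columns of $Y_b$.

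In the null case $r_i$ is a standard Gaussian vector, shifted by $(\ln n)e$ when $i=1$. In the planted case it is shifted, when $i\in K\cup\{1\}$, by
\[\ip{\theta'_i}{w}e+\sum_{b=1}^{m-1}\ip{\theta'_i}{w_b}s_b=F\theta'_i,\]
where $F$ is the linear map with $Fw=e$ and $Fw_b=s_b$. The vectors $e,s_1,\ldots,s_{m-1}$ are orthonormal, so $F$ is an isometric embedding. The noise vectors are independent of each other and of $F$, $K$ and the $\theta'_i$.

\medskip\noindent\emph{Step 5: rotating.}
Draw a uniformly random orthogonal $d\times d$ matrix $O$, and output $y_i=Or_i$ and $z=Oe$. The rotated noise is standard Gaussian and independent of $O$. In the null case we therefore get the plain distribution. In the planted case $S=OF$ is a uniformly random isometric embedding, independent of the noise, of $K$ and of the $\theta_i'$, and $z=Sw$. This is the loaded distribution.
\end{proof}

\chapter{Radius of queries}

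Under the plain distribution the points $\pr(y_i)$ form a uniform dataset, but the query $\pr(z)$ is unusually close to one of them. A scheme of good accuracy is allowed to fail on such rare inputs. We therefore move the query towards its antipode, so that on the way it passes through a usual distance from that point.

\begin{definition}
The \emph{path search} from $q$ calls the search, each time with fresh coins, at the following points, and collects the outputs.
\begin{itemize}
\item In the cube, flip the coordinates of $q$ one at a time in a uniformly random order. Use all $d+1$ points of the resulting path from $q$ to $-q$.
\item In the sphere, draw a uniform unit vector $\xi\perp q$. The path is $q\cos\beta+\xi\sin\beta$ for $0\leqslant\beta\leqslant\pi$. Use $13d$ independent uniform values of $\beta$.
\end{itemize}
\end{definition}

\begin{lemma}\label{l:path}
Fix $p\in(0,1]$ and put $\Lambda=\ln(4/p)$ and $c_p=p/(13\Lambda)$. Let $d_*(n)\leqslant d\leqslant n$, with $n$ large, and let a scheme have accuracy at least $p$ at time $T$. Draw $(y_1,\ldots,y_n,z)$ from the plain distribution and build the index on the points $\pr(y_i)$, listed in a uniformly random order. Then the path search from $\pr(z)$ outputs the position of $\pr(y_1)$ with probability at least $c_p$.
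\end{lemma}

\begin{proof}
\emph{The usual inner products.}
Let $Z$ be the inner product of two independent uniform points, and let $G(t)=P(Z\geqslant t)$. Concentration of measure gives $G(t)\leqslant\mathrm e^{-dt^2/2}$ for $t\geqslant0$: in the cube this is the Hoeffding inequality, and in the sphere it is Lemma 2.2 of \cite{ball}. So $t_0=2\sqrt{\ln n/d}=o(1)$ satisfies $G(t_0)\leqslant n^{-2}$.

Let $t_1$ be the largest possible value of $Z$ with $G(t_1)\geqslant\Lambda/n$. Then $0\leqslant t_1\leqslant t_0$, and
\[G(t_1)\leqslant3\Lambda/n.\]
Indeed, in the sphere $G(t_1)=\Lambda/n$. In the cube, neighbouring binomial coefficients near the middle have ratio $1+o(1)$, so $G(t_1)\leqslant3G(t_1+2/d)<3\Lambda/n$.

Put $W=[t_1,t_0]$. For uniform data and a uniform query, the largest inner product falls outside $W$ with probability at most $1/n+\mathrm e^{-\Lambda}\leqslant p/2$.

Let $f(t)$ be the probability that the search outputs $I$ in the following experiment. The position $I$ is uniform, the pair $(x_I,q)$ has the $\Gamma$-invariant law on pairs with inner product $t$, and the other datapoints are independent and uniform. Summing over the $n$ possible outputs in the definition of accuracy gives $p/2\leqslant n\,\mathrm E[f(Z)\mathbf 1_W(Z)]$. Writing $Z_W$ for $Z$ conditioned to lie in $W$, we obtain
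\begin{equation}\label{e:f}
\mathrm Ef(Z_W)\geqslant\frac p{6\Lambda}.
\end{equation}

\emph{The start of the path.}
Put $x=\pr(y_1)$ and $q=\pr(z)$. We claim that $\ip xq\geqslant t_0$ with probability $1-o(1)$. In the sphere, $\ip{y_1}{z}=\ln n+N(0,1)$ while $\|y_1\|/\sqrt d\to1$ in probability, and the claim follows.

In the cube, with probability $1-o(1)$ at least half of the coordinates satisfy $|z_j|\geqslant1/(2\sqrt d)$, because $P(|N(0,1)|\geqslant1/2)>0.6$. Given $z$, the products $\mathrm{sign}(y_{1j})\,\mathrm{sign}(z_j)$ are independent, with means $2\Phi(|z_j|\ln n)-1\geqslant0$, where $\Phi$ is the normal distribution function. Since $2\Phi(t)-1\geqslant t/2$ on $[0,1]$, their average $\ip xq$ has mean at least $\ln n/(8\sqrt d)$. Its variance is at most $1/d$, and the Chebyshev inequality proves the claim.

We now condition on $\ip xq\geqslant t_0$. The law of $(x,q)$ remains $\Gamma$-invariant and independent of the other datapoints.

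\emph{Crossing $W$.}
Along the path, the inner product with $x$ goes from at least $t_0$ to at most $-t_0$. It moves continuously in the sphere and by steps of $\pm2/d$ in the cube, so it takes every possible value in $W$. Draw $Z_W$ independently of everything else, and let $q'$ be the first point of the path with $\ip x{q'}=Z_W$. This construction commutes with $\Gamma$. Hence, given $Z_W=t$, the pair $(x,q')$ has the invariant law on pairs with inner product $t$. A search at $q'$ thus outputs the position of $x$ with probability $\mathrm Ef(Z_W)$. In the cube $q'$ is one of the points used, and \eqref{e:f} completes the proof.

In the sphere it remains to compare $q'$ with the sampled points. The density $\varphi$ of $Z$ is proportional to $(1-t^2)^{(d-3)/2}$. As $t_1=o(1)$,
\[G(t_1)\geqslant\varphi(t_1+1/d)/d\geqslant\varphi(t_1)/(2d).\]
Also $P(Z\in W)\geqslant G(t_1)/2$, so $Z_W$ has density at most $4d$. The inner product with $x$ is a 1-Lipschitz function of $\beta$, and such a function does not increase Lebesgue measure. It follows that, given $x$, $q$ and $\xi$, the angle of $q'$ has a density $\psi\leqslant4d$.

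For the analysis only, mark each sampled angle $\beta$ with probability $\psi(\beta)/(4d)$. Whatever $x$, $q$ and $\xi$ are, each angle is marked with probability $1/(4\pi d)$. So the event that some angle is marked is independent of them and has probability more than $1/2$. On this event the first marked angle has density $\psi$. By \eqref{e:f} the path search succeeds with probability at least $(1-o(1))\,p/(12\Lambda)\geqslant c_p$.
\end{proof}

\chapter{Linking random and arbitrary datasets}

We can now make an index for uniform data work on data of our choosing. Let $\Delta(u,v)$ be the number of coordinates in which $u,v\in\{-1,1\}^h$ differ. Theorem \ref{t:hide} asks for a wide gap between one inner product and all the others, whereas a nearest neighbour may beat its rivals by a single coordinate. The gap is supplied by the Chebyshev embedding of Valiant \cite{val}, which Ahle, Pagh, Razenshteyn and Silvestri \cite{aprs} used for worst-case lower bounds.

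\begin{lemma}\label{l:cheb}
Fix $\alpha<2$ and let $1\leqslant h\leqslant(\ln n)^\alpha$. There are $m,B=D^{o(1)}$, vectors $\theta(u)\in\R^m$ of norm at most $B$, and unit vectors $w(v,r)\in\R^m$, for $u,v\in\{-1,1\}^h$ and $r\in\{0,\ldots,h\}$, such that
\begin{align*}
\ip{\theta(u)}{w(v,r)}&=\ln n&&\text{if }\Delta(u,v)=r,\\
|\ip{\theta(u)}{w(v,r)}|&\leqslant1/\ln n&&\text{if }\Delta(u,v)>r.
\end{align*}
Each of these vectors can be computed in time $D^{o(1)}$.
\end{lemma}
\begin{proof}
Let $\tau$ be the Chebyshev polynomial of degree $\gamma=\lceil\sqrt h\log_2(2\ln^2n)\rceil$. It is bounded by $1$ in absolute value on $[0,1]$ and by $6^\gamma$ on $[0,3]$. Moreover
\[\tau(1+1/h)\geqslant\tfrac12(1+1/\sqrt h)^\gamma\geqslant\tfrac12\,2^{\gamma/\sqrt h}\geqslant\ln^2n.\]
Consider the function
\[Q_{v,r}(u)=\tau\Big(1+\frac{r+1-\Delta(u,v)}h\Big)\Big/\tau\Big(1+\frac1h\Big).\]
It equals $1$ when $\Delta(u,v)=r$. Its absolute value is at most $1/\ln^2n$ when $\Delta(u,v)>r$, and at most $6^\gamma$ always.

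Since $\Delta(u,v)=(h-\ip uv)/2$, we can write $Q_{v,r}(u)=\ip{c}{\chi(u)}$. Here $\chi(u)$ lists the monomials $\prod_{j\in J}u_j$ with $|J|\leqslant\gamma$, and $c$ depends only on $v$ and $r$. By the Parseval identity $\|c\|\leqslant6^\gamma$. Put
\[\theta(u)=6^\gamma\ln n\cdot(\chi(u),0),\qquad w(v,r)=6^{-\gamma}\Big(c,\sqrt{36^\gamma-\|c\|^2}\Big).\]
The inner product of these vectors is $Q_{v,r}(u)\ln n$. We have $2\leqslant m\leqslant(h+1)^\gamma+1$ and may take $B=6^\gamma\sqrt m\ln n$. Both have logarithm $O(\sqrt h(\ln\ln n)^2)=o(\ln n/\ln\ln n)$. The three-term recurrence for Chebyshev polynomials computes $c$ in time polynomial in $m$ and $\ln n$.
\end{proof}

\begin{theorem}\label{t:transfer}
Assume Conjecture \ref{c:pc}. Let $(\Omega_d)$ be the Hamming cubes or the spheres, and let $d=d(n)$ satisfy $d_*(n)\leqslant d\leqslant n$. Suppose that some indexing scheme has accuracy at least $p>0$ at time $T=T(n)\leqslant n$ for all large $n$.

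Fix $\varepsilon>0$ and $\alpha<2$. Then there is a randomized algorithm that, given $n$, $d$, $T$ and \emph{any} nonempty set
\[U\subset\{-1,1\}^h,\qquad|U|\leqslant n^{1/2-\varepsilon},\qquad h\leqslant(\ln n)^\alpha,\]
builds an index for $U$ in time $n^{O(1)}$. For \emph{each} query $v\in\{-1,1\}^h$ this index returns a point of $U$ in time $d^{1+o(1)}(T+d)$, and with probability $1-n^{-\omega(1)}$ that point is an exact nearest neighbour of $v$.
\end{theorem}

\begin{proof}
For every power of two $j$ with $1\leqslant j\leqslant|U|$, build $\lceil\ln^2n\rceil$ independent \emph{copies} as follows.
\begin{enumerate}
\item Draw $j$ independent uniform elements of $U$ and assign them to distinct uniformly random positions in $\{1,\ldots,n\}$. Put $\theta_i=\theta(u)$ if position $i$ received $u$, and $\theta_i=0$ if it received nothing.
\item Draw a uniformly random isometric embedding $S:\R^m\to\R^d$ and independent standard Gaussian vectors $g_i$.
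\item Let the scheme build its index on the points $x_i=\pr(g_i+S\theta_i)$. Store this index, $S$ and the assignment.
\end{enumerate}
To answer a query $v$, run the path search from $\pr(Sw(v,r))$ in every copy and for every $r\in\{0,\ldots,h\}$. Among the elements of $U$ assigned to the positions that come out, return one closest to $v$. If there are none, return any element of $U$.

There are $(\ln n)^{O(1)}$ path searches. Each needs time $d^{1+o(1)}$ to compute its starting point and $d^{1+o(1)}(T+d)$ to run. This gives the stated query time, and the construction time is polynomial.

Fix $v$. Let $r$ be its distance from $U$, let $A$ be the set of its nearest neighbours, and put $a=|A|/|U|$. Consider a copy with $1/(2a)<j\leqslant1/a$. Exactly one of its $j$ draws lies in $A$ with probability
\[ja(1-a)^{j-1}\geqslant\frac1{2\mathrm e}.\]
Condition on this event and on the element $u^*\in A$ that was drawn. The other $j-1$ draws are then independent and uniform in $U\setminus A$. So the vectors $g_i+S\theta_i$, together with $Sw(v,r)$, form a sample of the loaded distribution whose $n$ vectors are listed in a uniformly random order. Its parameters are $k=j-1$, $\theta^*=\theta(u^*)$ and $w=w(v,r)$, and $\nu$ is uniform on the vectors $\theta(u)$, $u\in U\setminus A$. (If $A=U$ then $k=0$, and we take $\nu$ concentrated at $0$.) By Lemma \ref{l:cheb} the hypotheses of Theorem \ref{t:hide} hold.

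Consider the following test on a tuple $(y_1,\ldots,y_n,z)$. It builds the index on the points $\pr(y_i)$ in a random order, runs the path search from $\pr(z)$, and accepts if the position of $\pr(y_1)$ comes out. The test has circuits of polynomial size; this is where we use the polynomial construction time of the scheme. By Lemma \ref{l:path} it accepts the plain distribution with probability at least $c_p$. By Theorem \ref{t:hide} it accepts the loaded distribution with probability at least $c_p/2$ for all large $n$. The threshold on $n$ does not depend on $U$, $v$ or $u^*$, since otherwise a sequence of bad choices would contradict that theorem.

Thus each of the $\lceil\ln^2n\rceil$ copies with this $j$ independently finds a nearest neighbour with probability at least $c_p/(4\mathrm e)$. All of them fail with probability $n^{-\omega(1)}$.
\end{proof}

For example, take $d=n^{o(1)}$ and $T=d^{O(1)}$, the goal set in \cite{vol}. Under the hypotheses of the theorem, meeting this goal for 1\% of the uniform queries on uniform data gives query time $N^{o(1)}$, after polynomial preprocessing, for every set of $N$ strings of length $(\ln N)^{1.99}$ and every query.

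\section{Main result}

\begin{theorem}\label{t:main}
Assume Conjectures \ref{c:ov} and \ref{c:pc}, and let $d_*(n)=n^{o(1)}$ be the function defined after Lemma \ref{l:D}. Let $(\Omega_d)$ be the Hamming cubes or the spheres. Fix $0<\varepsilon\leqslant1/4$, and let $d=d(n)$ satisfy
\[d_*(n)\leqslant d\leqslant n^{\varepsilon/4}\]
for all large $n$. Then for every indexing scheme with polynomial construction time,
\[\liminf_{n\to\infty}\ \big(\text{accuracy at time }n^{1/2-\varepsilon}\big)=0.\]
\end{theorem}

\begin{proof}
Suppose the accuracy is at least $p>0$ for all large $n$. Let $\alpha$ be as in Conjecture \ref{c:ov} and pick $\alpha'\in(\alpha,2)$. Apply Theorem \ref{t:transfer} with $\alpha'$, with $\varepsilon/4$ in place of $\varepsilon$, and with $T=\lfloor n^{1/2-\varepsilon}\rfloor$. Let $n^C$, where $C\geqslant1$, bound the resulting construction time. The query time is at most $n^{1/2-3\varepsilon/4+o(1)}$.

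Take two lists of $M$ binary vectors of length $h_0=\lceil(\ln M)^\alpha\rceil$. Replace each bit $a$ in the first list by the three bits $(a,1-a,0)$, and each bit $b$ in the second by $(1-b,1,b)$. These triples differ in $1+2ab$ places. So the encoded strings are always at distance at least $h_0$, with equality exactly for orthogonal pairs. We write their bits as signs.

Put $n=\lceil M^{1/(2C)}\rceil$. For large $M$ we have $3h_0\leqslant(\ln n)^{\alpha'}$. Split the first list into $O(M/N)$ groups of at most $N=\lfloor n^{1/2-\varepsilon/4}\rfloor$ strings. Index each group, and query it with every string of the second list. Answer yes if some returned string is at distance $h_0$ from its query.

The function $d(n)$ need not be computable, so we do all this for every value of $d$ up to $n^{\varepsilon/4}$. We abandon any construction or query that is undefined or exceeds the time bounds above. A positive answer is always correct. If an orthogonal pair exists, the run with $d=d(n)$ finds one with probability $1-o(1)$. The total time is
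\[n^{\varepsilon/4}\cdot O(M/N)\cdot\big(n^C+Mn^{1/2-3\varepsilon/4+o(1)}\big)=M^2n^{-\varepsilon/4+o(1)}=M^{2-\varepsilon/(8C)+o(1)},\]
which contradicts Conjecture \ref{c:ov}.
\end{proof}

Taking $d=d_*(n)$, which is superlogarithmic and subpolynomial, we see that under the two conjectures no scheme has query time $n^{1/2-\varepsilon}d^{O(1)}$ with constant accuracy for all $n$ and $d$. By the Markov inequality the same holds for the average query time of a scheme that is always correct.

Besides being conditional, the theorem has three limits.
\begin{itemize}
\item The exponent is $1/2$, where a linear scan has $1$. The loss comes from the restriction $k\leqslant n^{1/2-\varepsilon}$ in Theorem \ref{t:hide}. We do not know how to prove a linear bound.
\item It restricts construction time. It says nothing about a small index that takes superpolynomial time to build, and so it does not settle the cell-probe form of the curse of dimensionality conjecture.
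\item It covers $d=\lceil n^\delta\rceil$ for every $\delta\in(0,\varepsilon/4)$ and the upper part of the subpolynomial range. The function $d_*$ is not explicit, and polylogarithmic $d$ is not covered.
\end{itemize}

The closest earlier bounds in this model are unconditional but concern one kind of index each. For pivot tables they are nearly linear \cite{vol,vp}, with a corrected statement in \cite{pes12}. For metric trees the bound is $\Omega(n^{1/4})$ \cite{pes13}, and $k$-d trees are analysed in \cite{bd}. The cell-probe bounds of \cite{br,pt} hold for all indexes but are at most linear in $d$.

The conditional bounds for all indexes in \cite{aw,aprs,rub,ggks} are nearly linear, but concern worst-case data. The splitting into groups in our last proof comes from that literature; see \cite{bri}. Fine-grained worst-case to average-case reductions are known for algebraic and parity versions of Orthogonal Vectors \cite{brsv,dlsv}, and a planted search version has been conjectured to be hard \cite{kpr}. We know of no earlier reduction from a worst-case problem to nearest neighbour search on uniform data.

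The idea of hiding information in a planted subgraph appears in \cite{jp,abikn}. Computational indistinguishability was used for worst-case to average-case reductions in linear algebra by Vaikuntanathan and Zamir \cite{vz}. Steps 2 and 3 of Theorem \ref{t:hide}, and the use of rotations, are standard in reductions from planted clique \cite{mw,bbh,bb}. What the present work adds is a way of hiding a dataset that stays hidden when a query to it is revealed, and that an index for uniform data can nevertheless search.

\end{document}
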